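# Hypothesis Set Stability and the Continuity of Skorokhod Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

We settle the continuity problem for the indefinite Skorokhod integral on its standard domain $\mathbb L^{1,2}$. There is a bounded integrand with bounded Malliavin derivative whose integral is almost surely unbounded. We also determine exactly how much must be added to obtain continuity: one integral test is necessary and sufficient, whether the addition is integrability or smoothness. The truncations of an integrand can be viewed as a stable data-dependent hypothesis set. We show that the best constant in the maximal inequality over any family of sets is, up to absolute factors, the square root of its Littlestone dimension. We also extend Doob's inequality to anticipating integrands.

## 1 Introduction

The path theory of stochastic integrals rests on Doob's maximal inequality, which requires an integrand that does not look ahead. Under that restriction, square integrability alone makes $t\mapsto\int_0^t u_s\,dW_s$ continuous.

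Many integrands depend on the *same path* that they are integrated against, including its future. Examples arise in equations with anticipating initial values or boundary conditions. The integral $\delta$ of Skorokhod (1975) covers such integrands. Its calculus was developed by Nualart and Pardoux (1988) on the space $\mathbb L^{1,2}$ of processes with a square-integrable Malliavin derivative. On this space,
$$X_t=\delta(u1_{[0,t]})$$
is well defined, is continuous in mean square, and has the expected quadratic variation. The known proofs of *path* continuity, however, all need further assumptions. This leaves the following question, which to our knowledge has remained open since that work.

> Does $X$ have a continuous version for every $u\in\mathbb L^{1,2}$? If not, what is the weakest additional condition?

The question has an analogue in learning theory. Foster et al. (2019) control a supremum over a hypothesis set that depends on the sample. They recompute the set after swapping part of the sample with an independent one, and they require it to move little under small swaps. The family $\{u1_{[0,t]}\}_t$ is such a set, with the Brownian path as the sample. Membership in $\mathbb L^{1,2}$ is exactly a mean-square form of their stability condition.

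### 1.1 Contributions of this paper

**1. A maximal inequality for every index family.** For a family $\mathcal C$ of sets, the best constant in
$$\mathbb E\sup_{A\in\mathcal C}|\delta(u1_A)|\le \mathfrak K\,\|u\|_{1,2}$$
is of order $\sqrt{\mathrm{Ldim}(\mathcal C)}$, where $\mathrm{Ldim}$ is the Littlestone dimension (Section 3). For deterministic integrands the VC dimension suffices. Thus stable dependence on the sample is as powerful as an online adversary.

**2. A negative answer to the continuity problem.** Initial intervals have VC dimension one and infinite Littlestone dimension. We use this to construct $u\in\mathbb L^{1,2}$ such that every version of $X$ is almost surely unbounded (Section 4).

**3. Exact conditions for continuity.** A concave weight $w$, placed either on the size of the derivative or on the chaos expansion, guarantees continuity if and only if $\int_1^\infty dx/(xw(x))<\infty$.

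**4. An anticipating Doob inequality.** We bound $\sup_t|X_t|$ using only the dependence of $u_t$ on the path after time $t$. For adapted integrands the bound is Doob's, with its constant. Section 5 gives applications.

### 1.2 Related work

The standard continuity criterion, which goes back to Nualart and Pardoux (1988), is
$$\mathbb E\int_0^1|Du_t|_H^p\,dt<\infty\quad\text{for some }p>2$$
(Nualart, 2006, Section 3.2). Pronk and Veraar (2014) treat Banach-valued integrands under conditions of this kind. Imkeller (1994) proves continuity for integrands in a finite sum of Wiener chaoses. Alòs and Nualart (1998) introduce a space $\mathbb L^F$ that contains the adapted processes, and Hu and Nualart (1998) prove continuity there under an extra moment assumption. Our sufficient conditions contain these scalar continuity statements. The discontinuous examples in Nualart (2006) concern the larger class in which each $u1_{[0,t]}$ is merely Skorokhod integrable.

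In learning theory, Tuci et al. (2025) extend hypothesis set stability to random sets. Bousquet, Klochkov and Zhivotovskiy (2020) analyze a single stable algorithm by a dyadic decomposition. Nguyen-Cung and Nguyen (2026a,b) remove the resulting logarithm and treat Hilbert-valued functions. These works do not concern stochastic integrals.

Several of our devices have precedents. Representing Gaussian operators through an independent copy appears in the proofs of Meyer's inequalities by Gundy (1986) and Pisier (1988). Imitating a martingale with rapidly increasing frequencies is an idea of Bourgain (1983). Binary search against thresholds is the standard example in online learning (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015). We also use the sequential Rademacher bound of Alon et al. (2021).

## 2 Definitions and Properties

Let $W$ be a Brownian motion on $[0,1]$, let $H=L^2[0,1]$, and write $W(h)=\int h\,dW$. Integrands are measurable functionals of $W$. We write $|\cdot|_H$ for the norm of $H$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$ or $L^2(\Omega;H)$. The letter $C$ denotes absolute constants.

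Let $D$ be the Malliavin derivative and $\delta$ its adjoint. Write $u=\sum_n u^{(n)}$ for the chaos expansion, where $u^{(n)}_t=I_n(f_n(\cdot,t))$. The space $\mathbb L^{1,2}$ consists of the processes with
$$\|u\|_{1,2}^2=\mathbb E|u|_H^2+\mathbb E|Du|_{H\otimes H}^2=\sum_n(1+n)\|u^{(n)}\|^2<\infty .$$
On this space $\|\delta(u)\|\le\|u\|_{1,2}$.

An integrand $u$ and a family $\mathcal C$ of Borel subsets of $[0,1]$ define the data-dependent hypothesis set
$$\mathcal H_W=\{u(W)1_A:A\in\mathcal C\}\subset H .$$
Let $W'$ be an independent copy of $W$, and let $W^\rho=\rho W+\sqrt{1-\rho^2}\,W'$ be a partially swapped sample.

**Definition 1 (Stability).** The integrand $u\in L^2(\Omega;H)$ is *$\beta$-stable* if $\mathbb E|u(W)-u(W^\rho)|_H^2\le2(1-\rho)\beta^2$ for all $\rho\in[0,1)$.

Every member of $\mathcal H_W$ then has a nearby counterpart in $\mathcal H_{W^\rho}$, at distance at most $|u(W)-u(W^\rho)|_H$.

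**Lemma 1.** *The smallest such $\beta$ satisfies $\beta^2=\sum_n n\|u^{(n)}\|^2$. Hence the stable integrands are exactly the elements of $\mathbb L^{1,2}$.*

*Proof.* By Mehler's formula, the left side in Definition 1 equals $2\sum_n(1-\rho^n)\|u^{(n)}\|^2$. The ratio $(1-\rho^n)/(1-\rho)$ increases to $n$ as $\rho\uparrow1$. ∎

To measure stability under swaps of the future alone, define
$$u_t^{\langle k\rangle}=\sum_nI_n\big(f_n(\cdot,t)\,1\{\text{exactly $k$ of }t_1,\dots,t_n\text{ exceed }t\}\big).$$
The decomposition $u=\sum_ku^{\langle k\rangle}$ is orthogonal, and $u^{\langle0\rangle}$ is the adapted projection of $u$. Since $k\le n$ in every term,
$$\sum_k\phi(k)\|u^{\langle k\rangle}\|^2\le\sum_n\phi(n)\|u^{(n)}\|^2\qquad\text{for nondecreasing }\phi\ge0. \tag{1}$$

**Definition 2 (Forward stability coefficients).** Set $\gamma_0=\|u^{\langle0\rangle}\|$ and, for $l\ge1$,
$$\gamma_l^2=\sum_{2^{l-1}\le k<2^l}k\,\|u^{\langle k\rangle}\|^2 .$$

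We index the nodes at level $m\geq1$ of a binary tree by $s\in\{\pm1\}^{m-1}$. For a sign sequence $\tau$, its node at level $m$ is $\tau^m=(\tau_1,\dots,\tau_{m-1})$.

**Definition 3 (Littlestone dimension).** The family $\mathcal C$ *shatters a tree of depth $d$* if one can attach a set $E_s$ of positive measure to each node at levels $1,\dots,d$ so that the following holds. For every $\tau\in\{\pm1\}^d$, some $A_\tau\in\mathcal C$ contains $E_{\tau^m}$ whenever $\tau_m=1$ and misses it whenever $\tau_m=-1$, up to null sets. The supremum of such $d$ is $\mathrm{Ldim}(\mathcal C)$.

This is the usual definition with null sets ignored. The sets $A_\tau$ are distinct, so $\mathrm{Ldim}(\mathcal C)\le\log_2|\mathcal C|$.

## 3 General maximal inequality for stable integrands

For a countable family $\mathcal C$, let
$$\mathfrak K(\mathcal C)=\sup_{\|u\|_{1,2}\le1}\ \mathbb E\sup_{A\in\mathcal C}|\delta(u1_A)| .$$
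For deterministic $u$, Dudley's entropy bound controls this expectation by the square root of the VC dimension. For stable $u$, a different dimension governs it.

**Theorem 1.** *If $d=\mathrm{Ldim}(\mathcal C)\in[1,\infty]$, then*
$$\tfrac1{15}\sqrt d\ \le\ \mathfrak K(\mathcal C)\ \le\ C\sqrt d .$$

*Proof.* (Sketch; full proof in Appendices B and C.) For the upper bound, split $W$ into independent pieces of variances $1/2,1/4,\dots$. Evaluate the part of $u$ of degree about $2^k$ on the first $k$ pieces, and pair it with the next piece. Stability bounds the total energy of the resulting martingale, and $\delta(u1_A)$ is its conditional expectation given $W$.

For the lower bound, walk down a shattered tree. At each node, a rapidly oscillating integrand contributes an increment of random sign, and that sign chooses the next node. Frequencies increase along the walk, so dependence on earlier choices costs little in stability. A single set then collects all the positive increments. ∎

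## 4 Continuity for stable integrands

We now take initial intervals and $X_t=\delta(u1_{[0,t]})$. A *weight* is a nondecreasing concave function $w:[0,\infty)\to[1,\infty)$. Consider two ways of strengthening the assumption $u\in\mathbb L^{1,2}$:
$$\mathbb E\int_0^1|Du_t|_H^2\;w(|Du_t|_H)\,dt<\infty, \tag{2}$$
$$\sum_n n\,w(n)\,\|u^{(n)}\|^2<\infty. \tag{3}$$
The following is our main result.

**Theorem 2.** *Let $w$ be a weight and $J=\int_1^\infty\frac{dx}{x\,w(x)}$.*

*(i) If $J<\infty$ and $u\in\mathbb L^{1,2}$ satisfies either (2) or (3), then $X$ has a continuous version with $\mathbb E\sup_t|X_t|<\infty$.*

*(ii) If $J=\infty$, there is $u\in\mathbb L^{1,2}$ satisfying both (2) and (3) such that*
$$\sup_{t\in\mathbb Q\cap[0,1]}X_t=+\infty\quad\text{almost surely.}$$
*Moreover, almost surely $u$ has $C^2$ paths, $\sup_t|u_t|\le1$ and $|Du|_{H\otimes H}\le1$.*

The proof is in Appendix E. The choice $w\equiv1$ answers the question of the introduction in the negative. Since the rationals are countable, the conclusion of (ii) holds for every version of $X$. A weight growing like $\log^\alpha x$ gives continuity exactly when $\alpha>1$. So the classical assumption of a moment of order $p>2$ can be weakened to $L^2\log^{1+\varepsilon}L$, but not to $L^2\log L$.

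The sufficiency of (3) follows from a stronger statement, which asks for no regularity with respect to the past.

**Theorem 3.** *Let $u\in L^2(\Omega;H)$ satisfy $\sum_l\gamma_l<\infty$. Then every $u1_{[0,t]}$ is Skorokhod integrable, $X$ has a continuous version, and*
$$\Big\|\sup_{t\le1}|X_t|\Big\|\le2\gamma_0+5\sum_{l\ge1}\gamma_l .$$

The proof is in Appendix D. It evaluates $u_t$ on a path whose future has been partially swapped, which turns each dyadic block into an Itô integral. If $u$ is adapted, then $\gamma_l=0$ for $l\ge1$ and we recover Doob's inequality.

## 5 Applications

### 5.1 Integrands differentiable in the future

The space $\mathbb L^F$ of Alòs and Nualart is the closure of the smooth processes under the norm
$$\|u\|_F^2=\mathbb E\Big[\int u_t^2+\iint_{s\ge t}(D_su_t)^2+\iiint_{r\vee s\ge t}(D_rD_su_t)^2\Big].$$
The first two terms equal $\sum_k(1+k)\|u^{\langle k\rangle}\|^2$. The part of the third over $r\wedge s\ge t$ equals $\sum_kk(k-1)\|u^{\langle k\rangle}\|^2$. Hence $\sum_k(1+k^2)\|u^{\langle k\rangle}\|^2\le\|u\|_F^2$.

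By Cauchy–Schwarz, $\sum_{l\ge1}\gamma_l\le(2\sum_kk^2\|u^{\langle k\rangle}\|^2)^{1/2}$. Theorem 3 therefore gives a continuous version and
$$\Big\|\sup_t|X_t|\Big\|\le8\|u\|_F\qquad\text{for every }u\in\mathbb L^F .$$
No additional moment assumption is needed.

### 5.2 Sobolev spaces

Let $\mathbb D^{r,2}(H)$ be the space of processes with $\sum_n(1+n)^r\|u^{(n)}\|^2<\infty$. By Theorem 2, all its elements have continuous integrals if and only if $r>1$. The example in part (ii) belongs to $\mathbb D^{1,p}(H)$ for every finite $p$. Consequently, no moment of $|u|_H+|Du|_{H\otimes H}$ controls $\sup_t|X_t|$, even in probability.

### 5.3 Finite chaos

Let $\kappa_K$ be the best constant in $\|\sup_t|X_t|\|\le\kappa_K\|u\|_{1,2}$ over integrands of chaos degree at most $K$, where $K\ge2$. We claim that
$$\kappa_K\asymp\sqrt{\log K},$$
which is a sharp quantitative form of Imkeller's continuity theorem.

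The upper bound follows from Theorem 3, (1) and Cauchy–Schwarz, because only $O(\log K)$ of the $\gamma_l$ are nonzero.

For the lower bound, $\kappa_K\ge1$, so we may assume that $K$ is large. Let $d=\lfloor\frac1{20}\log_2K\rfloor$. Take the integrand of Appendix E.3 with $a_m=1$ for $m\le d$ and $a_m=0$ afterwards. Lemma 4, with $w(x)=1+x$ in part (b), gives
$$\|u\|_{1,2}^2\le2d,\qquad\mathbb E\sup_t|X_t|\ge d/10,\qquad\sum_nn^2\|u^{(n)}\|^2\le C\,32^{2d}.$$
By Theorem 3, (1) and Cauchy–Schwarz, deleting the degrees above $K$ changes the expected supremum by at most
$$C\Big(\sum_{n>K}n^{3/2}\|u^{(n)}\|^2\Big)^{1/2}\le CK^{-1/4}32^d\le C .$$
Thus $\kappa_K\ge(d/10-C)/\sqrt{2d}$.

## 6 Conclusion

Our analysis of an anticipating integrand explains both when its integral is continuous and why continuity can fail. At each scale of resampling, the integrand behaves like one that is independent of the noise. Across scales it can choose adaptively where to act, and $\mathbb L^{1,2}$ leaves just enough room for an infinite binary search. The integral test of Theorem 2 measures exactly what is needed to rule this out.

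## Appendix A. Background results

Facts (F1)–(F3) are standard; see Nualart (2006, Chapter 1).

**(F1)** The operator $\delta$ is closed and extends the Itô integral. For $F\in\mathbb D^{1,2}$ and $h\in H$,
$$\delta(Fh)=FW(h)-\langle DF,h\rangle .$$

**(F2)** The exponentials $\mathcal E_g=\exp(W(g)-|g|_H^2/2)=\sum_nI_n(g^{\otimes n})/n!$, for $g\in H$, span a dense subspace of $\mathbb D^{1,2}$, and $D\mathcal E_g=g\mathcal E_g$. So, for square-integrable $Y$ and $v$, we have $Y=\delta(v)$ if and only if $\mathbb E[Y\mathcal E_g]=\mathbb E[\langle v,g\rangle\mathcal E_g]$ for all $g$.

**(F3)** (Consequences of Meyer's inequalities.) Let $1<p<\infty$. For centered $v\in\mathbb D^{1,p}(H)$,
$$\mathbb E|\delta(v)|^p\le C_p\,\mathbb E|Dv|_{H\otimes H}^p .$$
Let $\mathsf N=\delta D$ be the number operator. Then $\mathsf T=\mathsf N^{-1}\delta$ extends to a bounded map from $L^p(\Omega;H)$ into the centered elements of $\mathbb D^{1,p}$, and $\mathsf TDF=F-\mathbb EF$.

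**(F4)** (Alon et al., 2021.) Let $\mathcal C$ be a family of subsets of a finite set, with ordinary Littlestone dimension at most $d$, where $d\ge1$. Let $y_1,\epsilon_1,\dots,y_T,\epsilon_T$ be random points and signs such that each $\epsilon_t$ is uniform given everything listed before it. Then
$$\mathbb E\max_{A\in\mathcal C}\Big|\sum_{t\le T}\epsilon_t1_A(y_t)\Big|\le C\sqrt{dT}.$$
This is their bound on the sequential Rademacher complexity. By backward induction, allowing the points to be chosen at random does not increase that quantity.

## Appendix B. Proof of the upper bound in Theorem 1

Let $B_0,B_1,\dots$ be independent Brownian motions. Put $c_k=2^{-(k+1)/2}$ and realize $W=\sum_kc_kB_k$.

**Lemma 2.** *For $u\in\mathbb L^{1,2}$ there are $H$-valued variables $v_k$, with $v_k$ a function of $B_0,\dots,B_{k-1}$, such that $\sum_k\mathbb E|v_k|_H^2\le4e\|u\|_{1,2}^2$ and, for every Borel set $A$,*
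$$\delta(u1_A)=\mathbb E\Big[\sum_kB_k(v_k1_A)\,\Big|\,W\Big].$$

*Proof.* For $k\ge1$ let $\rho_k=(1-2^{-k})^{1/2}$ and $W_{[k]}=\rho_k^{-1}\sum_{j<k}c_jB_j$. Then $W_{[k]}$ is a Brownian motion, and $W$ is the sum of the three independent terms $\rho_kW_{[k]}$, $c_kB_k$ and $\sum_{j>k}c_jB_j$. The exponential $\mathcal E_g$ factors accordingly.

Let $f$ be an $H$-valued element of the $n$th chaos. Integrating first over $B_k,B_{k+1},\dots$ gives
$$\mathbb E\big[B_k(f(W_{[k]}))\,\mathcal E_g\big]=c_k\,\mathbb E[\langle f,g\rangle\mathcal E_{\rho_kg}]=c_k\rho_k^n\,\mathbb E[\langle f,g\rangle\mathcal E_g].$$
By (F2),
$$\mathbb E[B_k(f(W_{[k]}))\mid W]=c_k\rho_k^n\,\delta(f). \tag{4}$$
Also $\mathbb E[B_0(h)\mid W]=c_0W(h)$ for deterministic $h$. Define
$$v_0=c_0^{-1}u^{(0)},\qquad v_k=c_k^{-1}\sum_{2^{k-1}\le n<2^k}\rho_k^{-n}u^{(n)}(W_{[k]}).$$
In the $k$th block, $\rho_k^{-2n}\le e$ and $c_k^{-2}\le4n$. Orthogonality of the chaoses gives the energy bound.

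The variables $B_k(v_k1_A)$ are martingale differences, so their sum converges in $L^2$. Applying (4) to each $f=u^{(n)}1_A$ and summing proves the identity. ∎

**Lemma 3.** *Let $\mathcal C$ be as in (F4), let $x_1,\dots,x_I$ be fixed points, and let $(\mathcal F_i)$ be a filtration. Suppose that $\alpha_i\ge0$ is $\mathcal F_{i-1}$-measurable, and that $g_i$ is $\mathcal F_i$-measurable, standard normal and independent of $\mathcal F_{i-1}$. Then*
$$\mathbb E\max_{A\in\mathcal C}\Big|\sum_i\alpha_ig_i1_A(x_i)\Big|\le C\sqrt d\,\Big(\mathbb E\sum_i\alpha_i^2\Big)^{1/2}.$$

*Proof.* We first prove the bound $C\sqrt d$ when $\sum_i\alpha_i^2\le1$ almost surely. Fix $T$ and let $n_i=\lfloor T\alpha_i^2\rfloor$. Let $S_i$ be the quantile transform of $g_i$ to the law of a sum of $n_i$ fair signs. Using independent randomness, choose uniformly a block of $n_i$ signs with sum $S_i$. Given $\mathcal F_{i-1}$ and the earlier blocks, this block consists of independent fair signs.

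Attach the point $x_i$ to every sign in block $i$ and concatenate the blocks. Pad to length $T$ with independent signs at a fixed point. The resulting sequence satisfies the hypothesis of (F4). By conditional Jensen, removing the padding cannot increase the expected maximum. Hence
$$\mathbb E\max_A\Big|\sum_iT^{-1/2}S_i1_A(x_i)\Big|\le C\sqrt d .$$
The central limit theorem gives $T^{-1/2}S_i\to\alpha_ig_i$ almost surely. Fatou's lemma finishes this case.

In general, scale so that $\mathbb EV_I=1$, where $V_i=\sum_{j\le i}\alpha_j^2$ is predictable. Split the indices into the groups $\{i:V_i\le1\}$ and $\{i:4^{l-1}<V_i\le4^l\}$ for $l\ge1$. The first group contributes at most $C\sqrt d$.

In group $l$ the squared weights sum to at most $4^l$. The event that $V$ first exceeds $4^{l-1}$ at index $i$ belongs to $\mathcal F_{i-1}$. Conditionally on that event, apply the first case to the terms of the group from $i$ onwards. Group $l$ therefore contributes at most
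$$C\sqrt d\,2^l\,\mathbb P(V_I>4^{l-1})\le4C\sqrt d\,2^{-l}.$$
Summing over $l$ completes the proof. ∎

We now prove the upper bound. By monotone convergence we may assume that $\mathcal C$ is finite. Regard the atoms $x$ of positive measure in the algebra it generates as points. On these points, $\mathcal C$ has ordinary Littlestone dimension at most $d$.

Put $\alpha_{k,x}=|v_k1_x|_H$ and $g_{k,x}=B_k(v_k1_x/\alpha_{k,x})$. If $\alpha_{k,x}=0$, use the normalized indicator of $x$ in this definition instead. The atoms are disjoint, so the $g_{k,x}$ are independent standard normal variables given $B_0,\dots,B_{k-1}$. Moreover,
$$B_k(v_k1_A)=\sum_{x\subset A}\alpha_{k,x}g_{k,x}.$$
Order the pairs $(k,x)$ lexicographically, and reveal all of $B_k$ at the end of round $k$. Lemma 3 applies to any finite number of rounds. Passing to the $L^2$ limit, Lemma 2 and Jensen's inequality give $\mathbb E\max_A|\delta(u1_A)|\le C\sqrt d\,\|u\|_{1,2}$. ∎

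## Appendix C. Proof of the lower bound in Theorem 1

### C.1 A stable integrand that searches a tree

Consider a binary tree of finite or infinite depth, with an orthonormal family $(h_s)$ in $H$ indexed by its nodes. Let $a_m\in[0,1]$ satisfy $\sum_ma_m^2<\infty$, and put $\lambda_m=32^m$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$.

For a node $s$ at level $m$, define
$$Z_s=W(h_s),\qquad\xi_s=\cos(\lambda_mZ_s),\qquad G_s=\prod_{j<m}\chi\big(8^{m-j}s_j\,\xi_{s^j}\big),$$
$$F_s=-\frac{a_m}{\lambda_m}\,G_s\sin(\lambda_mZ_s),\qquad u=\sum_sF_sh_s .$$
Almost surely no $\xi_s$ vanishes. Define a random path $\sigma$ recursively by $\sigma_m=\operatorname{sign}\xi_{\sigma^m}$. If $s$ is off this path, some factor of $G_s$ has a strictly negative argument. Therefore, almost surely,
$$F_s\text{ and all its derivatives vanish for every $s$ off the path.} \tag{5}$$

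Write $Z_m=Z_{\sigma^m}$ and $\xi_m=\xi_{\sigma^m}$. The node $\sigma^m$ is determined by the earlier levels, so the $Z_m$ are independent standard normal variables. Put
$$Y_m=(\xi_m)_+\,1\{|\xi_j|\ge8^{-(m-j)}\text{ for all }j<m\},\qquad\Sigma_M=\sum_{m\le M}a_m\Big(Y_m-\frac{|Z_m|}{\lambda_m}\Big).$$

**Lemma 4.**

*(a) At level $m$, $F_s^2+|DF_s|_H^2\le2a_m^2$. Hence $u\in\mathbb L^{1,2}$ and, almost surely, $|u|_H^2+|Du|_{H\otimes H}^2\le2\sum_ma_m^2$.*

*(b) For every weight $w$, $\ \sum_nnw(n)\|u^{(n)}\|^2\le C\sum_ma_m^2w(\lambda_m^2)$.*

*(c) Fix $\tau\in\{\pm1\}^M$ and a Borel set $A$. Suppose that $h_{\tau^m}1_A=h_{\tau^m}1\{\tau_m=1\}$ for $m\le M$, and that $h_s1_A=0$ for every node $s$ having $\tau$ as a prefix. Then $\delta(u1_A)\ge\Sigma_M$ almost surely on the event $(\sigma_1,\dots,\sigma_M)=\tau$.*

*(d) $\mathbb E\Sigma_M\ge\frac1{10}\sum_{m\le M}a_m$. If $\sum_ma_m=\infty$, then $\Sigma_M\to\infty$ almost surely.*

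*Proof.* (a) View $F_s$ as a function of $Z_{s^1},\dots,Z_{s^m}$, where $s^m=s$. We have $|F_s|\le a_m/32$ and $|\partial_mF_s|\le a_m$. For $j<m$,
$$|\partial_jF_s|\le2a_m8^{m-j}\lambda_j/\lambda_m=2a_m4^{-(m-j)}.$$
The squares sum to at most $a_m^2(2^{-10}+1+4/15)\le2a_m^2$. By (5), only one node per level contributes. Orthonormality of the $h_s$ then gives the bound on $u$ and the convergence of its series in $\mathbb L^{1,2}$.

(b) Differentiating once more gives
$$|\partial_i\partial_jF_s|\le Ca_m\lambda_m4^{-(m-i)}4^{-(m-j)}.$$
So the Hessian has Hilbert–Schmidt norm at most $Ca_m\lambda_m$. Recall that $\sum_nn\|F^{(n)}\|^2=\mathbb E|DF|^2$ and $\sum_nn(n-1)\|F^{(n)}\|^2=\mathbb E|D^2F|^2$. Summing over the nodes at level $m$ and using (5),
$$\sum_s\sum_nn\|F_s^{(n)}\|^2\le2a_m^2,\qquad\sum_s\sum_nn^2\|F_s^{(n)}\|^2\le Ca_m^2\lambda_m^2 .$$
Monotonicity and concavity give $w(n)\le w(\lambda_m^2)(1+n/\lambda_m^2)$. Since $\|u^{(n)}\|^2=\sum_s\|F_s^{(n)}\|^2$, summing over the levels proves (b).

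(c) By (F1) and (5), $\delta(F_sh_s1_A)=0$ for nodes off the path. On the stated event, the only remaining terms come from $s=\sigma^m$ with $m\le M$ and $\sigma_m=1$. For these,
$$\delta(F_sh_s)=F_sZ_m+a_mG_s\xi_m\ge a_m\big(Y_m-|Z_m|/\lambda_m\big),$$
because $G_s\xi_m\ge0$, and $G_s=1$ on the event in the definition of $Y_m$. When $\sigma_m=-1$ we have $Y_m=0$, so the corresponding term of $\Sigma_M$ is nonpositive. On the stated event the partial sums over levels are constant from level $M$ onwards. They therefore equal their $L^2$ limit $\delta(u1_A)$ there.

(d) For $\lambda\ge32$ and standard normal $Z$, unimodality bounds the density of $\lambda Z$ modulo $\pi$ by $1/\pi+2/(\lambda\sqrt{2\pi})<1/2$. The set $\{|\cos|<\varepsilon\}$ has length at most $\pi\varepsilon$ in each period. Thus $\mathbb P(|\xi_j|<\varepsilon)\le2\varepsilon$, and the event in $Y_m$ has probability at least $5/7$.

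Since $\mathbb E\xi_m>0$ and $\mathbb E|\xi_m|\ge\mathbb E\xi_m^2\ge1/2$, we have $\mathbb E(\xi_m)_+\ge1/4$. By independence, $\mathbb EY_m\ge5/28$. The first claim follows from $5/28-1/32>1/10$.

For $l<m$, delete from $Y_m$ the constraints with $j\le l$. The new variable is independent of $Y_l$, and it differs from $Y_m$ with probability at most $3\cdot8^{-(m-l)}$. Hence $|\mathrm{Cov}(Y_l,Y_m)|\le3\cdot8^{-(m-l)}$, and
$$\mathrm{Var}\Big(\sum_{m\le M}a_mY_m\Big)\le C\sum_ma_m^2 .$$
If $\sum_ma_m=\infty$, these nondecreasing sums have bounded variance and divergent means. By Chebyshev's inequality they diverge almost surely. The series $\sum_ma_m|Z_m|/\lambda_m$ has finite expectation, so $\Sigma_M\to\infty$. ∎

### C.2 Conclusion of the proof

Let $\mathcal C$ shatter a tree of finite depth $d$. Choose orthonormal functions $h_s$ that vanish outside $E_s$. This is possible even if the sets overlap, because each $L^2(E_s)$ is infinite-dimensional.

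Take $a_m=1$ for $m\le d$. Lemma 4(c), applied to each $A_\tau$ with $M=d$, gives $\sup_A|\delta(u1_A)|\ge\Sigma_d$ almost surely. By parts (a) and (d),
$$\mathfrak K(\mathcal C)\ge\frac{d/10}{\sqrt{2d}}\ge\frac{\sqrt d}{15}.$$
If $\mathrm{Ldim}(\mathcal C)=\infty$, this holds for every $d$. ∎

## Appendix D. Proof of Theorem 3

The process $u^{\langle0\rangle}$ is adapted. By (F1) and Doob's inequality, its integral has norm at most $2\gamma_0$ in $L^2(\Omega;C[0,1])$.

Fix $l\ge1$ and let $U=\sum_ku^{\langle k\rangle}$. Here and below, sums over $k$ run over $2^{l-1}\le k<2^l$. Put $c^2=2^{-l}$ and $\rho^2=1-c^2$, and write $W=\rho W'+cB$ with $W'$ and $B$ independent Brownian motions. Then $B$ is a Brownian motion for the filtration $\mathcal G_r=\sigma(W',B|_{[0,r]})$.

Let $\widehat W^r$ be the path that follows the increments of $W$ up to time $r$ and those of $W'$ afterwards. It is a $\mathcal G_r$-measurable Brownian path, and it depends continuously on $r$. Choose jointly measurable versions of the $u^{\langle k\rangle}$ and set
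$$v_r=c^{-1}\sum_k\rho^{-k}u_r^{\langle k\rangle}(\widehat W^r).$$
This process is progressively measurable. In the block, $\rho^{-2k}\le e$ and $c^{-2}\le2k$. Orthogonality therefore gives $\mathbb E\int_0^1v_r^2\,dr\le2e\gamma_l^2$. By Doob's inequality, $Q_t=\int_0^tv_r\,dB_r$ has norm at most $2\sqrt{2e}\,\gamma_l\le5\gamma_l$ in $L^2(\Omega;C[0,1])$.

We claim that
$$\mathbb E[Q_t\mid W]=\delta(U1_{[0,t]}). \tag{6}$$
The martingale $R_r=\mathbb E[\mathcal E_g\mid\mathcal G_r]$ satisfies $dR_r=c\,g(r)R_r\,dB_r$. By the Itô isometry,
$$\mathbb E[Q_t\mathcal E_g]=c\int_0^tg(r)\,\mathbb E[v_r\mathcal E_g]\,dr .$$
Let $g_r=g1_{[0,r]}+\rho g1_{(r,1]}$. Then
$$W(g)=\widehat W^r(g_r)+cB(g1_{(r,1]}),$$
and the last term is independent of $\widehat W^r$. Hence
$$\mathbb E\big[u_r^{\langle k\rangle}(\widehat W^r)\,\mathcal E_g\big]=\mathbb E\big[u_r^{\langle k\rangle}\mathcal E_{g_r}\big]=\rho^k\,\mathbb E\big[u_r^{\langle k\rangle}\mathcal E_g\big].$$
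The second equality holds because $g_r^{\otimes n}=\rho^kg^{\otimes n}$ wherever exactly $k$ coordinates exceed $r$. It follows that $\mathbb E[Q_t\mathcal E_g]=\mathbb E[\langle U1_{[0,t]},g\rangle\mathcal E_g]$, and (F2) proves (6).

Conditional expectation is a contraction on $L^2(\Omega;C[0,1])$ and commutes with evaluation at $t$. So the integral of $U$ has a continuous version of norm at most $5\gamma_l$. The sum of these versions over $l$ converges absolutely in $L^2(\Omega;C[0,1])$. Since $\delta$ is closed, the sum at time $t$ equals $\delta(u1_{[0,t]})$. ∎

## Appendix E. Proof of Theorem 2

By monotonicity and Cauchy condensation, $J$ is finite if and only if any one of the following series converges:
$$\sum_m\frac1{w(2^m)},\qquad\sum_m\frac1{w(2^{10m})},\qquad\sum_j\frac{2^j}{w(2^{2^j})}. \tag{7}$$

### E.1 Sufficiency of condition (3)

By Cauchy–Schwarz and (1),
$$\sum_{l\ge1}\gamma_l\le\Big(\sum_{l\ge1}\frac1{w(2^{l-1})}\Big)^{1/2}\Big(\sum_nnw(n)\|u^{(n)}\|^2\Big)^{1/2}<\infty .$$
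Theorem 3 now applies.

### E.2 Sufficiency of condition (2)

Let $\theta_{-1}=0$ and $\theta_j=2^{2^j}$ for $j\ge0$. Split the derivative according to its size:
$$V_t^j=Du_t\,1\{\theta_{j-1}<|Du_t|_H\le\theta_j\},\qquad b_j^2=\mathbb E\int_0^1|V_t^j|_H^2\,dt,\qquad v_t^j=\mathsf TV_t^j .$$
By (F3) with $p=2$, the $v^j$ are centered, $\|v^j\|_{1,2}\le Cb_j$, and $u=\mathbb Eu+\sum_jv^j$ in $\mathbb L^{1,2}$. By (F3) with $p=4$, the $\mathbb D^{1,4}$ norm of $v_t^j$ is at most $C\theta_j$ for almost every $t$.

Let $X_t^j=\delta(v^j1_{[0,t]})$. For $s<t$, (F3) and Cauchy–Schwarz give
$$\mathbb E|X_t^j-X_s^j|^4\le C\,\mathbb E\Big(\int_s^t|Dv_r^j|_H^2\,dr\Big)^2\le C\theta_j^4(t-s)^2 .$$
By Kolmogorov's criterion, $X^j$ has a continuous version. Summing fourth moments shows that its largest absolute increment over the dyadic intervals of length $2^{-l}$ has expectation at most $C\theta_j2^{-l/4}$.

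For $L\ge1$, the family $\{[0,i2^{-L}]:1\le i\le2^L\}$ has Littlestone dimension at most $L$. Apply Theorem 1 on this grid and sum the increment bounds over $l>L$:
$$\mathbb E\sup_t|X_t^j|\le C\big(\sqrt L\,b_j+\theta_j2^{-L/4}\big).$$
With $L=2^{j+3}$, the right side is at most $C(2^{j/2}b_j+\theta_j^{-1})$. Moreover,
$$\sum_{j\ge1}2^{j/2}b_j\le\Big(\sum_{j\ge1}\frac{2^j}{w(\theta_{j-1})}\Big)^{1/2}\Big(\sum_{j\ge1}w(\theta_{j-1})\,b_j^2\Big)^{1/2}.$$
The first factor is finite by (7), and the second by (2). Hence $\sum_jX^j$ converges in $L^1(\Omega;C[0,1])$. Adding the Wiener integral of $\mathbb Eu$ gives a continuous version of $X$ with integrable supremum. This proves part (i).

### E.3 The counterexample

Let $I_\emptyset=[0,1]$. Given an interval $I_s$, let $E_s$ be its open middle third, $I_{(s,-1)}$ its left third and $I_{(s,1)}$ its right third. The sets $E_s$ are pairwise disjoint and have length $3^{-m}$ at level $m$.

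Fix $\psi\in C_c^\infty(0,1)$ with $|\psi|_H=1$ and $\sup|\psi|\le2$. For $s$ at level $m$, set
$$h_s(t)=3^{m/2}\psi\big(3^m(t-\inf E_s)\big).$$
These functions are orthonormal.

Suppose that $J=\infty$, and define
$$w_m=w(2^{10m})=w(\lambda_m^2),\qquad S_m=1+\sum_{j\le m}\frac1{w_j},\qquad a_m=\frac1{2w_mS_m}.$$
By (7), $S_m\to\infty$. The Abel–Dini theorem gives $\sum_ma_m=\infty$. On the other hand,
$$\sum_ma_m^2w_m\le\frac14\sum_m\Big(\frac1{S_{m-1}}-\frac1{S_m}\Big)\le\frac14 .$$
Let $u$ be the integrand of Appendix C.1 for these choices.

*Regularity.* Lemma 4(a) gives $u\in\mathbb L^{1,2}$ and $|Du|_{H\otimes H}\le1$. Lemma 4(b) gives (3).

For $t\in E_s$ at level $m$, we have $|Du_t|_H=|DF_s|_H\,|h_s(t)|\le2^{10m}$. By (5),
$$\int_0^1|Du_t|_H^2\,w(|Du_t|_H)\,dt\le2\sum_ma_m^2w_m\le\tfrac12,$$
which gives (2).

On $E_s$ we also have $|u_t|\le2\cdot3^{m/2}/32^m\le1$. The contribution of level $m$ to $u$ has $C^2$ norm at most $C(3^{5/2}/32)^m$. This is summable, so the paths of $u$ are $C^2$.

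*Unboundedness.* For $\tau\in\{\pm1\}^M$, let $t_\tau$ be the left endpoint of $I_\tau$, which is rational. For $m\le M$, the interval $[0,t_\tau]$ contains $E_{\tau^m}$ if $\tau_m=1$ and misses it if $\tau_m=-1$. It also misses every $E_s\subset I_\tau$. So Lemma 4(c) applies with $A=[0,t_\tau]$.

There are countably many $\tau$. Hence, almost surely,
$$X_{t_{(\sigma_1,\dots,\sigma_M)}}\ge\Sigma_M\quad\text{for all }M .$$
By Lemma 4(d), the right side tends to infinity almost surely. This proves part (ii). ∎
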